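# A direct proof of the GAP Safe sphere for sparse Kullback-Leibler regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe screening speeds up sparse regression by discarding coordinates that are certified to vanish at the optimum. For the ℓ₁-regularized Kullback-Leibler (KL) divergence, the certificate is a ball containing the dual solution, which Dantas, Soubies and Févotte obtained through local strong concavity. We give a simpler, self-contained proof with the same radius. The duality gap is itself a KL divergence plus a non-negative term, and the theorem follows by evaluating this identity at a primal minimizer. No duality theorem, Hessian or strong concavity is used.

***Index Terms*—** Safe screening, KL divergence, duality gap.

## 1. INTRODUCTION

Let $\mathbf y\in\mathbb R_+^m$ be Poisson counts observed through a matrix $\mathbf A\in\mathbb R_+^{m\times n}$. A sparse estimate of the underlying signal is obtained by solving

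$$\mathbf x^\star\in\operatorname*{argmin}_{\mathbf x\in\mathbb R_+^n}\;P_\lambda(\mathbf x):=\sum_{i=1}^m d\big(y_i\mid[\mathbf A\mathbf x]_i+\epsilon\big)+\lambda\mathbf 1^{\mathsf T}\mathbf x,\tag{1}$$

where $\lambda>0$, $\epsilon\ge0$, and $d(a\mid b)=a\log(a/b)-a+b$ is the scalar KL divergence. The associated dual problem is to maximize

$$D_\lambda(\boldsymbol\theta):=\sum_{i=1}^m\big(y_i\log(1+\lambda\theta_i)-\epsilon\lambda\theta_i\big)\quad\text{over}\quad\mathcal F_{\mathbf A}:=\{\boldsymbol\theta\mid\lambda\boldsymbol\theta\ge-\mathbf 1,\ \mathbf A^{\mathsf T}\boldsymbol\theta\le\mathbf 1\}.\tag{2}$$

Safe screening [1] detects zeros of $\mathbf x^\star$ from a region known to contain the dual solution. When the dual objective is strongly concave, the GAP Safe sphere [2, 3] is such a region. The function $D_\lambda$ lacks this property. Dantas, Soubies and Févotte [4, Theorem 2] nevertheless obtained a safe sphere for (1), by proving strong concavity on a face of $\mathcal F_{\mathbf A}$ and running the argument of [3] there. They later generalized this approach [5] and refined the radius [6]. All the proofs we know of follow this route.

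In this paper, we derive the theorem of [4] directly from an identity for the duality gap. The ingredients have precedents. The identity is the KL case of the standard splitting of the gap into Fenchel-Young losses (see, e.g., [7, Theorem 1]). Fenchel-Young inequalities with a remainder are used to bound gaps in [8]. Closest in spirit, Tran et al. [9] use them to build safe balls, but assume a loss with globally Lipschitz gradient, which excludes (1). The scalar inequality (3) is classical, and the bound (8) is taken from [4]. Our contribution is the observation that these facts suffice, so that the strong-concavity part of the proof can be removed.

Section 2 contains the complete proof and relies on none of the cited results. Section 3 compares it with the earlier proof and gives some variants.

**Notations.** We write $[m]=\{1,\dots,m\}$, $\mathcal I=\{i\in[m]\mid y_i=0\}$ and $\mathcal S=\{\boldsymbol\theta\in\mathbb R^m\mid\theta_i=-1/\lambda\text{ for all }i\in\mathcal I\}$. The columns of $\mathbf A$ are $\mathbf a_j$, and $\|\mathbf A\|_1=\max_j\|\mathbf a_j\|_1$. The closed Euclidean ball is $\mathcal B(\boldsymbol\theta,r)$, and $\mathrm{Gap}_\lambda(\mathbf x,\boldsymbol\theta)=P_\lambda(\mathbf x)-D_\lambda(\boldsymbol\theta)$. We abbreviate

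$$\mathbf z=\mathbf A\mathbf x+\epsilon\mathbf 1,\qquad\mathbf u=\mathbf 1+\lambda\boldsymbol\theta,$$

and likewise $\mathbf z^\star,\mathbf u^\star$. Logarithms with a zero coefficient are omitted, and $d(a\mid0)=+\infty$ for $a>0$. We assume that $\mathbf A$ has no zero row, which is automatic under the hypothesis of Theorem 2. We also assume $\mathbf y\ne\mathbf 0$, since otherwise $\mathcal S$ is a single point and that theorem is trivial.

## 2. A DIRECT PROOF FOR THE KL-ℓ₁ PROBLEM

We use one property of $d$. For $c>0$ and $a,b\in[0,c]$, replacing the denominator $t$ by $c$ gives

$$d(a\mid b)=\int_{\min(a,b)}^{\max(a,b)}\frac{|t-a|}{t}\,\mathrm dt\;\ge\;\frac{(b-a)^2}{2c}.\tag{3}$$

### 2.1. The Dual Problem

**Theorem 1.** *For all $(\mathbf x,\boldsymbol\theta)\in\mathbb R_+^n\times\mathcal F_{\mathbf A}$,*

$$\mathrm{Gap}_\lambda(\mathbf x,\boldsymbol\theta)=\sum_{i=1}^m d(y_i\mid z_iu_i)+\lambda\,\mathbf x^{\mathsf T}(\mathbf 1-\mathbf A^{\mathsf T}\boldsymbol\theta),\tag{4}$$

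*and every term on the right is non-negative. Moreover, (1) has a minimizer $\mathbf x^\star$, and the point $\boldsymbol\theta^\star\in\mathcal S$ defined by*

$$u_i^\star=y_i/z_i^\star\qquad(\text{with }0/0=0)\tag{5}$$

*solves (2). It is the only solution in $\mathcal S$, and the only solution at all if $\epsilon>0$.*

*Proof.* To get (4), sum over $i$ the identity

$$d(y_i\mid z_iu_i)=d(y_i\mid z_i)-y_i\log u_i+\lambda\theta_i\big([\mathbf A\mathbf x]_i+\epsilon\big),$$

in which both sides are $+\infty$ if $y_i>0=z_iu_i$. The signs follow from (3) and feasibility.

A minimizer $\mathbf x^\star$ exists because $P_\lambda$ is lower semicontinuous, finite at $\mathbf 1$, and at least $\lambda\|\mathbf x\|_1$. The terms of (1) with $y_i=0$ are affine, and the others have $z_i^\star>0$. We may therefore differentiate:

$$\partial_jP_\lambda(\mathbf x^\star)=\mathbf a_j^{\mathsf T}(\mathbf 1-\mathbf u^\star)+\lambda=\lambda(1-\mathbf a_j^{\mathsf T}\boldsymbol\theta^\star).\tag{6}$$

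By minimality, this is non-negative, and it is zero when $x_j^\star>0$. Hence $\boldsymbol\theta^\star\in\mathcal F_{\mathbf A}$ and every term of (4) vanishes at $(\mathbf x^\star,\boldsymbol\theta^\star)$. Since the gap is never negative, $\boldsymbol\theta^\star$ solves (2). Any solution $\boldsymbol\theta$ also has zero gap with $\mathbf x^\star$, so $z_i^\star u_i=y_i=z_i^\star u_i^\star$ for all $i$. This gives both uniqueness claims. □

Thus $\boldsymbol\theta^\star$ is the dual solution considered in [4], which uses the same convention in (5) when $\epsilon=0$.

### 2.2. Safe Sphere

By (6), $x_j^\star=0$ whenever $\mathbf a_j^{\mathsf T}\boldsymbol\theta^\star<1$. If $\boldsymbol\theta\in\mathcal S$ and $\boldsymbol\theta^\star\in\mathcal B(\boldsymbol\theta,r)$, the Cauchy-Schwarz inequality therefore lets us discard every $j$ with $\mathbf a_j^{\mathsf T}\boldsymbol\theta+r\|[\mathbf a_j]_{\mathcal I^\complement}\|_2<1$. The main theorem of [4] supplies the radius.

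**Theorem 2** (KL-ℓ₁ GAP Safe Sphere [4])**.** *Let $\mathbf A^\dagger\in\mathbb R^{n\times m}$, with columns $\mathbf a_i^\dagger$, satisfy $\mathbf A\mathbf A^\dagger=\mathbf I_m$. Set*

$$M_i=1+\max(\|\mathbf A\|_1,\lambda)\,\|\mathbf a_i^\dagger\|_1,\qquad\bar\alpha=\lambda^2\min_{i\notin\mathcal I}\frac{y_i}{M_i^2}.\tag{7}$$

*Then, for every $(\mathbf x,\boldsymbol\theta)\in\mathbb R_+^n\times(\mathcal F_{\mathbf A}\cap\mathcal S)$,*

$$\boldsymbol\theta^\star\in\mathcal B(\boldsymbol\theta,r),\qquad r=\sqrt{2\,\mathrm{Gap}_\lambda(\mathbf x,\boldsymbol\theta)/\bar\alpha}.$$

*Proof.* Since $\mathbf A\ge0$ and $\boldsymbol\theta\in\mathcal F_{\mathbf A}$, the entries of $\lambda\mathbf A^{\mathsf T}\boldsymbol\theta$ lie in $[-\|\mathbf A\|_1,\lambda]$. Hence

$$0\le u_i=1+\langle\mathbf a_i^\dagger,\lambda\mathbf A^{\mathsf T}\boldsymbol\theta\rangle\le M_i,\tag{8}$$

and the same holds for $u_i^\star$. Now use (4) at $(\mathbf x^\star,\boldsymbol\theta)$ with $y_i=z_i^\star u_i^\star$, and then (3) with $c=z_i^\star M_i$:

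$$\mathrm{Gap}_\lambda(\mathbf x,\boldsymbol\theta)\;\ge\;\mathrm{Gap}_\lambda(\mathbf x^\star,\boldsymbol\theta)\;\ge\;\sum_{i\notin\mathcal I}d(z_i^\star u_i^\star\mid z_i^\star u_i)\;\ge\;\frac{\lambda^2}{2}\sum_{i\notin\mathcal I}\frac{z_i^\star}{M_i}(\theta_i-\theta_i^\star)^2.\tag{9}$$

For $i\notin\mathcal I$ we have $z_i^\star=y_i/u_i^\star\ge y_i/M_i$, and for $i\in\mathcal I$ we have $\theta_i=\theta_i^\star$. So the right-hand side is at least $\frac{\bar\alpha}{2}\|\boldsymbol\theta-\boldsymbol\theta^\star\|_2^2$. □

**Remark 1.** *The statement in [4] assumes $\operatorname{rank}(\mathbf A)=\min(m,n)$ and takes $\mathbf A^\dagger$ to be the right pseudo-inverse, with $\mathbf A\mathbf A^\dagger=\mathbf I_m$. Theorem 2 allows any right inverse, so it covers that statement in full.*

*A right inverse exists only if $m\le n$. For $m>n$, substituting the Moore-Penrose inverse would make the statement false. Take $\mathbf A=\mathbf y=(1,1,1)^{\mathsf T}$, $\lambda=3$ and $\epsilon=0$, so that $x^\star=\frac12$, $\boldsymbol\theta^\star=\frac13\mathbf 1$ and $\bar\alpha=\frac94$. For $x=x^\star$ and $\boldsymbol\theta=(\frac23,\frac16,\frac16)^{\mathsf T}$,*

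$$r^2=\tfrac89\log\tfrac{32}{27}<\tfrac{40}{243}<\tfrac16=\|\boldsymbol\theta-\boldsymbol\theta^\star\|_2^2.$$

*Proposition 1 below gives radii that are valid for matrices of any shape.*

## 3. COMPARISON AND VARIANTS

### 3.1. Steps Removed

Written out in full, the proof in [4, 5] has four steps:

1. Fenchel duality and subdifferential optimality conditions give weak duality and $\boldsymbol\theta^\star\in\mathcal S$.
2. The coordinates of dual feasible points are bounded.
3. The eigenvalues of $\nabla^2D_\lambda$ are bounded outside its null directions, which gives strong concavity on $\mathcal F_{\mathbf A}\cap\mathcal S$.
4. A local GAP Safe theorem [5, Theorem 5] turns strong concavity, the optimality of $\boldsymbol\theta^\star$ and weak duality into a radius.

Steps 1 and 4 are left to references in [4] and proved in appendices in [5].

We keep Step 2, as (8). Step 1 reduces to an algebraic identity and one partial derivative. Steps 3 and 4 are replaced by the single line (9), which reuses the two facts (3) and (4) that already gave weak duality. The saving arises because weak duality discards the KL terms of (4), after which Steps 3 and 4 must rebuild a quadratic bound from the curvature of $D_\lambda$. At $\mathbf x^\star$, the discarded terms provide that bound directly.

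### 3.2. Other Radii

The proof used $M_i$ only as an upper bound on $\max(u_i,u_i^\star)$, so other radii follow at once. We claim no novelty for the constants in (a) and (b) below. The first goes back to [5], and a closed form of the second type is obtained in [6] as the limit of an iterative refinement. Part (c) allows centers outside $\mathcal S$, even though $D_\lambda$ is not strongly concave on $\mathcal F_{\mathbf A}$ when $\mathcal I\neq\emptyset$.

**Proposition 1.** *Let $(\mathbf x,\boldsymbol\theta)\in\mathbb R_+^n\times\mathcal F_{\mathbf A}$, $G=\mathrm{Gap}_\lambda(\mathbf x,\boldsymbol\theta)$ and $N_i=\min_{j:\,a_{ij}>0}(\lambda+\|\mathbf a_j\|_1)/a_{ij}$. With no rank assumption, $\boldsymbol\theta^\star\in\mathcal B(\boldsymbol\theta,\sqrt{2G/\alpha})$ in each of the following cases:*

*(a) $\boldsymbol\theta\in\mathcal S$ and $\alpha=\lambda^2\min_{i\notin\mathcal I}y_i/N_i^2$;*

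*(b) $\boldsymbol\theta\in\mathcal S$, $2G<\min_{i\notin\mathcal I}y_i$ and $\alpha=\lambda^2\min_{i\notin\mathcal I}(\sqrt{y_i}-\sqrt{2G})^2/u_i^2$;*

*(c) $\epsilon>0$ and $\alpha=\lambda^2\min_{i\in[m]}\max(y_i/N_i^2,\ \epsilon/N_i)$.*

*Proof.* (a) Feasibility gives $a_{ij}u_i\le\mathbf a_j^{\mathsf T}\mathbf u\le\|\mathbf a_j\|_1+\lambda$, and likewise for $\mathbf u^\star$. So $N_i$ can replace $M_i$.

(b) Let $\mu_i=\max(u_i,u_i^\star)$ for $i\notin\mathcal I$. Using (9) with $\mu_i$ in place of $M_i$ and keeping one term, we get

$$2G\ge y_i(u_i-u_i^\star)^2/\mu_i^2\ge y_i(1-u_i/\mu_i)^2.$$

Hence $\mu_i\le u_i/(1-\sqrt{2G/y_i})$, and this bound can replace $M_i$.

(c) All $z_i^\star$ are now positive, so (9) holds with sums over all $i\in[m]$ and with $N_i$ in place of $M_i$. Conclude using $z_i^\star\ge\max(y_i/N_i,\epsilon)$. □

## 4. CONCLUSION

The GAP Safe sphere for sparse KL regression follows, with its original constant and for every $\epsilon\ge0$, from one identity for the duality gap, one scalar inequality and a bound on the dual feasible set. The same identity also identifies the dual solution, so no separate duality theory is needed. Other coordinate bounds give safe spheres without a rank assumption and, when $\epsilon>0$, around any dual feasible point.
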